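# CONTROL PARAMETERIZATION WITH POLYNOMIAL CONTINUOUS INEQUALITY CONSTRAINTS: DIOPHANTINE AND ALGEBRAIC RATES FOR THE SYSTEM $\dot{\boldsymbol x}=\boldsymbol u$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loxton, Lin, Rehbock and Teo proved that, under a Slater-type regularity condition, control parameterization converges in cost for problems with mixed state-control constraints and a total variation penalty. We study the speed of convergence when the system is $\dot{\boldsymbol x}=\boldsymbol u$ and the constraints are polynomial. For pure state constraints and control bounds, we prove that their hypotheses imply an error $O(p^{-\theta})$ with $p$ subintervals, for some $\theta>0$. For mixed constraints, we show that the error can reproduce a prescribed Diophantine minimization problem, even though the optimal control is an affine function of time. In one family with a real coefficient $\alpha\in(0,1)$, the regularity condition holds, and the method converges, exactly when $\alpha$ is not badly approximable. The error is $(\log p)^{-1+o(1)}$ for almost every $\alpha$. Orders such as $1/\log p$ and $1/\log\log p$ are attained for suitable $\alpha$. Among problems with integer coefficients that satisfy the regularity condition, the number of subintervals needed can exceed any prescribed computable function of the accuracy.

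## 1. Introduction

A continuous inequality constraint must hold at every time in the horizon of an optimal control problem. It is called a *pure state constraint* if it does not involve the control, and a *mixed constraint* if it involves both the state and the control. Control parameterization treats such problems by optimizing over step controls with $p$ subintervals, while keeping the dynamics and the constraints exact.

Convergence of the resulting costs is proved in [15] for pure state constraints, and in [13] for mixed constraints and piecewise continuous controls. Loxton, Lin, Rehbock and Teo [12] prove it for mixed constraints, controls of bounded variation, and a cost containing the total variation. Their regularity condition asks for a line segment of strictly feasible controls ending at the optimal control. Their theorem gives no rate. Error estimates are known in related settings under other hypotheses: see [7, 8] for the Euler method under independence and coercivity conditions, and [4] for total variation regularization under controllability conditions.

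In this paper, we ask whether the theorem of [12] acquires a rate when the data are polynomial. The linear growth condition in [12] forces polynomial dynamics to be affine in the state and control, and we work with the simplest such system, $\dot{\boldsymbol x}=\boldsymbol u$. At each fixed time, a constraint is then a polynomial along the segment of strictly feasible controls. This suggests that the rate should be algebraic.

We prove that it is algebraic for pure state constraints, which may be nonconvex and singular (Theorem 5.4). For mixed constraints the expectation is false. We construct a problem with a coefficient $\alpha\in(0,1)$ whose error $E_p$ satisfies, for large $p$,

$$c\min_{1\le m\le Cp}m\operatorname{dist}(m\alpha,\mathbb Z)\ \le\ E_p\ \le\ C\min_{1\le m\le p^\theta}m\operatorname{dist}(m\alpha,\mathbb Z)+Cp^{-\theta},$$

whenever these minima tend to zero. All hypotheses of [12] hold in that case. The construction works for general Diophantine problems (Theorems 5.1–5.3). Thus the passage from pure to mixed constraints preserves convergence but loses every general rate, even for polynomial data.

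Several ingredients have precedents. Diophantine approximation was used to produce fast growth in polynomial differential equations by Vijayaraghavan [16], and more recently in [3]. Encoding integers by solutions of differential equations is a standard device in undecidability proofs [1, 6]. The difficulty here is to keep an entire line segment of controls strictly feasible. We do this with a narrow passage whose position in time moves along the segment. The algebraic rate uses the cell decomposition in [11], and Lemma 4.5 is a variant of the almost-isometric decomposition of Kurdyka and Orro [10].

## 2. Problem Formulation

Consider the system

$$\dot{\boldsymbol x}(t)=\boldsymbol u(t),\quad t\in[0,T],\qquad \boldsymbol x(0)=\boldsymbol x^0\in\mathbb R^n.\tag{1}$$

As in [12], controls are defined at every time and have bounded variation, and $\bigvee\boldsymbol u$ denotes the sum of the total variations of the components. A control is *feasible* if it satisfies the finitely many constraints

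$$h_j(t,\boldsymbol x(t),\boldsymbol u(t))\ge0,\quad t\in[0,T].\tag{2}$$

Its *margin* is the infimum of the left-hand side of (2) over $t$ and $j$.

**Problem P.** *Among all feasible controls, minimize*

$$J(\boldsymbol u)=\Phi(\boldsymbol x(T))+\int_0^T\mathcal L(t,\boldsymbol x,\boldsymbol u)\,dt+\gamma\bigvee\boldsymbol u,$$

*where $\gamma\ge0$ and $\Phi,\mathcal L,h_j$ are continuously differentiable.*

The regularity condition of [12] is the following.

**Assumption 1.** For each optimal control $\boldsymbol u^*$, there is a control $\bar{\boldsymbol u}$ such that $\boldsymbol u_\lambda:=(1-\lambda)\boldsymbol u^*+\lambda\bar{\boldsymbol u}$ has positive margin for every $\lambda\in(0,1]$.

We now define our examples. Let $F$ and $G$ be polynomials in $d$ variables, where $F$ has real coefficients and $G$ has integer coefficients. Define the non-increasing function

$$\mu(R):=\min\Big(\{1\}\cup\Big\{\frac{|F(\boldsymbol m)|}{G(\boldsymbol m)}:\ \boldsymbol m\in\mathbb Z^d,\ \|\boldsymbol m\|_\infty\le R,\ G(\boldsymbol m)\ge1\Big\}\Big).\tag{3}$$

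Fix $\gamma>0$ and an odd integer $k\ge1$, and put $D=\max\{3,\deg F,\deg G\}$. For the examples, we shift the time horizon to $[-1,1]$.

The state is $\boldsymbol x=(x_0,\ell,A_1,A_2,\boldsymbol W)\in\mathbb R^{6d+6}$, with $\boldsymbol x(-1)=\boldsymbol 0$. The control is $\boldsymbol u=(u_0,u_\ell,\boldsymbol u')$, where $\boldsymbol u'$ drives $(A_1,A_2,\boldsymbol W)$. Write

$$r:=t-\ell,\qquad B:=A_1^2+A_2^2.$$

The first constraints are

$$0\le4u_\ell\le1,\qquad \boldsymbol u'\in[-1,1]^{6d+4},\tag{4}$$

$$t(u_0-t^k)+1-t^2\ge0,\tag{5}$$

$$r^{k+1}+B^{k+1}\pm(u_0-t^k)\ge0,\tag{6}$$

$$t^4\ell^2-B+r^2\ge0.\tag{7}$$

To describe the others, we introduce the following quantities where $\ell B\ne0$:

$$b:=\frac B{\ell^2},\qquad w_i:=\frac{A_i^2}B,\qquad \boldsymbol z:=\frac{\boldsymbol W}{\ell b^6}.\tag{8}$$

We split $\boldsymbol z\in\mathbb R^{6d+2}$ into a complex number $Z$, real numbers $y_{ij}$, and complex numbers $Z_{ij}$, where $i=1,2$ and $j=1,\dots,d$. Put $\boldsymbol y_i=(y_{i1},\dots,y_{id})$. By the chain rule and (1), $\dot{\boldsymbol z}$ is a rational function of $(\boldsymbol x,\boldsymbol u)$ that is linear in $\boldsymbol u$.

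Let $\mathcal G$ consist of the real and imaginary parts, taken with both signs, of

$$b^2\dot Z-\mathrm iZ,\qquad |Z|^2-1,\qquad w_i\dot y_{ij},\qquad w_i(b^2\dot Z_{ij}-\mathrm iy_{ij}Z_{ij}),\tag{9}$$

together with the functions

$$w_i\big(y_{ij}^2|Z-1|^2-|Z_{ij}-1|^2\big),\qquad w_i(1-b^2y_{ij}^2),\tag{10}$$

$$w_i\big(G(\boldsymbol y_i)-1\big),\qquad w_i\big(tG(\boldsymbol y_i)\pm F(\boldsymbol y_i)\big).\tag{11}$$

Each $g\in\mathcal G$ is affine in $\boldsymbol u$ and is unchanged when $(\boldsymbol x,\boldsymbol u)$ is multiplied by a positive constant. Choose an integer $M\ge1$, depending only on $D$, such that every $(\ell B)^{M-1}g$ is a polynomial in $(t,\boldsymbol x,\boldsymbol u)$. The remaining constraints are the polynomial inequalities

$$(\ell B)^M\big(g+B^{2D}\big)+r^{2D+2M}\ge0,\qquad g\in\mathcal G.\tag{12}$$

The first term in (12) vanishes wherever $\ell B=0$.

**Problem Q.** *Let $\boldsymbol u^*(t):=(t^k,0,\dots,0)$. Subject to (4)–(7) and (12), minimize*

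$$J(\boldsymbol u)=\ell(1)+\int_{-1}^1\|\boldsymbol u(t)-\boldsymbol u^*(t)\|^2dt+\gamma\bigvee\boldsymbol u.$$

Problem Q is an instance of Problem P with polynomial data, and all of its constraints are affine in the control. Its coefficients are integers if $\gamma$ and the coefficients of $F$ are integers.

The constraints work as follows. Every feasible trajectory has a time $t_0$ at which $r=0$, and its excess cost is at least $t_0$. By (6), a step control can pass this time only if $B(t_0)$ is not too small. Constraint (12) then forces $Z$ to rotate rapidly and, for at least one $i$, forces $Z_{ij}$ to rotate $y_{ij}$ times as fast. By (10), $Z_{ij}$ returns close to $1$ whenever $Z$ does, so $\boldsymbol y_i$ is nearly an integer vector. By (11), this vector nearly satisfies $|F|\le t_0G$. Having two values of $i$ allows one vector to be replaced while the other is in use.

## 3. Control Parameterization

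Let $\mathcal U^p$ be the class of controls that are constant on each of the intervals $[\tau_0,\tau_1),\dots,[\tau_{p-2},\tau_{p-1}),[\tau_{p-1},\tau_p]$, for some knots $0=\tau_0\le\dots\le\tau_p=T$. If Problem P has an optimal control $\boldsymbol u^*$, define

$$E_p:=\inf\{J(\boldsymbol u):\boldsymbol u\in\mathcal U^p\text{ is feasible}\}-J(\boldsymbol u^*),$$

with $\inf\emptyset=\infty$. By [12, Theorem 3.2], this is the error of the suboptimal control obtained from a global solution of the parameterized problem. The main result of [12] states that Assumption 1 implies $E_p\to0$.

Below, $c$ and $C$ denote positive constants that may depend on the problem and may change from line to line. The next lemma is a quantitative form of the approximation argument in [12].

**Lemma 3.1.** *For each $K>0$ there is a constant $C$ with the following property. Suppose that $\boldsymbol u$ has margin at least $\delta$, and that $\sup\|\boldsymbol u\|\le K$ and $\bigvee\boldsymbol u\le K$. Then, for every $p$, some $\boldsymbol u^p\in\mathcal U^p$ satisfies the same two bounds, has margin at least $\delta-C/p$, and has cost at most $J(\boldsymbol u)+C/p$.*

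*Proof.* Replace $\boldsymbol u$ by its right limit on $[0,T)$ and by its left limit at $T$. This preserves the state, the bounds and the lower bound on the margin, and it does not increase the cost [12, Theorem 5.1].

The variation $V(t)$ of $\boldsymbol u$ on $[0,t]$ is now right-continuous. For $l<p$, let $\tau_l$ be the first time at which $V\ge lK/p$, or $T$ if there is no such time. Give $\boldsymbol u^p$ the value $\boldsymbol u(\tau_{l-1})$ on the $l$th subinterval. Then $\sup\|\boldsymbol u^p-\boldsymbol u\|\le K/p$ and $\bigvee\boldsymbol u^p\le\bigvee\boldsymbol u$. The states differ by at most $TK/p$. The result follows because the data are Lipschitz on bounded sets. □

## 4. Preliminary Results

The first four lemmas concern Problem Q. The last two will be used for pure state constraints.

**Lemma 4.1.** *The control $\boldsymbol u^*$ is the unique optimal control of Problem Q. Every feasible control satisfies $J(\boldsymbol u)-J(\boldsymbol u^*)\ge\ell(1)$.*

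*Proof.* Along $\boldsymbol u^*$ we have $\ell=B=0$. Hence $\boldsymbol u^*$ is feasible, with cost $2\gamma$.

For any feasible control, (5) gives $u_0(-1)\le-1$ and $u_0(1)\ge1$, so $\bigvee u_0\ge2$. This proves the inequality, and $\ell(1)\ge0$ by (4). If $J(\boldsymbol u)=2\gamma$, then $\boldsymbol u=\boldsymbol u^*$ almost everywhere, $u_0$ is monotone with end values $-1$ and $1$, and the other components are constant. Thus $\boldsymbol u=\boldsymbol u^*$ everywhere. □

For a feasible control, (4) gives $\dot r\in[3/4,1]$ and $r(0)\le0\le r(1/3)$. Hence $r$ has a unique zero $t_0\in[0,1/3]$. Put $\beta:=B(t_0)$. Lemma 4.1 and (7) yield

$$J(\boldsymbol u)-J(\boldsymbol u^*)\ge t_0,\qquad \beta\le t_0^6.\tag{13}$$

Also, $|r(t)|\le|t-t_0|$, and each $A_i^2$ is Lipschitz with constant $4$.

**Lemma 4.2.** *Suppose that $\boldsymbol u$ is feasible and that $u_0$ is piecewise polynomial of degree less than $k$, with at most $p$ pieces. Then $\beta\ge cp^{-k}$.*

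*Proof.* Let $s\in(\beta,1/2]$. On $[t_0,t_0+s]$ we have $|r|\le s$ and $B\le9s$, so (6) gives $|u_0-t^k|\le Cs^{k+1}$.

On some subinterval of length at least $s/p$, the function $t^k-u_0$ is a monic polynomial of degree $k$. The supremum of its modulus there is at least $c(s/p)^k$. Therefore $s\ge cp^{-k}$. Now let $s\downarrow\beta$. □

The next lemma extracts an integer vector from a feasible trajectory.

**Lemma 4.3.** *There is a constant $c_0>0$ such that every feasible control with $\beta>0$ and $t_0\le c_0$ satisfies $\mu(3/\beta)\le2t_0$.*

*Proof.* By (13), $\beta$ is small when $c_0$ is small. Choose $i$ with $A_i(t_0)^2\ge\beta/2$. On $I=[t_0,t_0+\beta/16]$ we have

$$\beta/2\le B\le3\beta/2,\qquad t_0\le\ell\le2t_0,\qquad |r|\le\beta,\qquad w_i\ge1/6.$$

In particular, $b\ge\beta$ and $\ell B\ge\beta^2/2$. Dividing (12) by $(\ell B)^M$ gives

$$g\ge-C\beta^{2D}\quad\text{on }I,\qquad g\in\mathcal G.\tag{14}$$

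The function $\boldsymbol z$ is Lipschitz on $I$. Let $\varphi(t)=\int_{t_0}^tb^{-2}$. From (9), (10) and (14), almost everywhere on $I$,

$$|\dot Z-\mathrm i\dot\varphi Z|+|\dot Z_{ij}-\mathrm iy_{ij}\dot\varphi Z_{ij}|\le C\beta^{2D-2},\qquad |\dot y_{ij}|\le C\beta^{2D},\qquad |y_{ij}|\le2/\beta.\tag{15}$$

Thus $Z(t)=e^{\mathrm i\varphi(t)}Z(t_0)+O(\beta^{2D-2})$, where $|Z(t_0)|=1+O(\beta^{2D})$.

The increase of $\varphi$ on $I$ is at least

$$\frac\beta{16}\cdot\frac{t_0^4}{4\beta^2}\ge\frac1{64t_0^2}\ge4\pi.$$

Hence there are times $t_1<t_2$ in $I$ such that $\varphi(t_2)-\varphi(t_1)=2\pi$ and $|Z-1|\le C\beta^{2D-2}$ at both times. At these times, (10) and (14) give

$$|Z_{ij}-1|^2\le C\beta^{4D-6}+C\beta^{2D}\le C\beta^{2D},$$

because $D\ge3$. On the other hand, (15) gives

$$Z_{ij}(t_2)=Z_{ij}(t_1)\exp\Big(\mathrm i\int_{t_1}^{t_2}y_{ij}\dot\varphi\,dt\Big)+O(\beta^{2D-2}),$$

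and the integral equals $2\pi y_{ij}(t_0)+O(\beta^{2D})$. Therefore $|e^{2\pi\mathrm iy_{ij}(t_0)}-1|\le C\beta^D$ for every $j$.

It follows that $\boldsymbol y_i(t_0)$ is within $C\beta^D$ of some $\boldsymbol m\in\mathbb Z^d$ with $\|\boldsymbol m\|_\infty\le3/\beta$. On the segment between these two points, the gradients of $F$ and $G$ are $O(\beta^{1-D})$. Thus (11) and (14) imply

$$G(\boldsymbol m)\ge1-C\beta,\qquad |F(\boldsymbol m)|\le t_0G(\boldsymbol m)+C\beta.$$

For small $c_0$ we have $C\beta\le t_0<1$. Since $G(\boldsymbol m)$ is an integer, we conclude that $G(\boldsymbol m)\ge1$ and $|F(\boldsymbol m)|\le2t_0G(\boldsymbol m)$. □

We now go in the opposite direction. Suppose that $\mu(R)\to0$. For each integer $\nu\ge0$, let $R_\nu$ be the least integer $R\ge2^\nu$ such that $\mu(R)\le2^{-\nu-1}$. This sequence is non-decreasing.

**Lemma 4.4.** *If $\mu(R)\to0$, then Problem Q satisfies Assumption 1 with a Lipschitz control $\bar{\boldsymbol u}$. Moreover, whenever $10\cdot2^{-\nu}\le\lambda\le1$, the margin of $\boldsymbol u_\lambda$ is at least $cR_{\nu+1}^{-C}$.*

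*Proof.* Choose $\boldsymbol m^\nu\in\mathbb Z^d$ with

$$\|\boldsymbol m^\nu\|_\infty\le R_\nu,\qquad G(\boldsymbol m^\nu)\ge1,\qquad |F(\boldsymbol m^\nu)|\le2^{-\nu-1}G(\boldsymbol m^\nu).$$

Fix smooth functions $\psi,\chi:\mathbb R\to[0,1]$ as follows. The function $\psi$ equals $1$ on $[0.7,1.4]$ and is supported in $(2/3,3/2)$. The function $\chi$ equals $1$ on $[2/3,3/2]$ and is supported in $(1/2,2)$. The functions $\chi(2^\nu t)$ with $\nu$ of a given parity have disjoint supports.

Let $\kappa\in(0,1/8]$ be a small constant. In the following sums, $\nu\ge0$ has the parity of $i$. For $t\in(0,1]$, define

$$a_i=\kappa\sum_\nu R_{\nu+1}^{-2}\psi(2^\nu t),\qquad b=a_1^2+a_2^2>0,\qquad \varphi=\int_1^tb^{-2},$$

$$Z=e^{\mathrm i\varphi},\qquad y_{ij}=\sum_\nu\chi(2^\nu t)m_j^\nu,\qquad Z_{ij}=\sum_\nu\chi(2^\nu t)e^{\mathrm im_j^\nu\varphi}.$$

Put $\bar\ell=(t+1)/5$ on $[-1,1]$. Put $\bar A_i=\bar\ell a_i$ and $\bar{\boldsymbol W}=\bar\ell b^6\boldsymbol z$ for $t>0$, and extend these by zero to $t\le0$. Let $\bar{\boldsymbol u}$ consist of the derivatives of these functions, together with

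$$\bar u_0(t)=t^k+10^{-k-1}\operatorname{sign}(t)\max\{|t|-1/2,0\}.$$

We first check that $\bar{\boldsymbol u}$ is Lipschitz. On $(2^{-\nu-1},2^{-\nu+1})$, only the indices $\nu-1,\nu,\nu+1$ contribute to $a_1$ and $a_2$. Hence, on this interval,

$$|a_i^{(s)}|\le C\kappa2^{s\nu}R_\nu^{-2}\quad(s=0,1,2),\qquad b\le2\kappa^2R_\nu^{-4}.$$

In particular, $\dot b$ and $\ddot b$ are bounded, and

$$b\le t^4/2,\qquad 2^\nu\le R_\nu\le1/b.\tag{16}$$

Consequently $\boldsymbol z=O(b^{-1})$, $\dot{\boldsymbol z}=O(b^{-3})$ and $\ddot{\boldsymbol z}=O(b^{-6})$, with constants independent of $\kappa$. The first derivative of $b^6\boldsymbol z$ is therefore $O(b^3)$, and its second derivative is bounded. The functions $a_i$ and $b^6\boldsymbol z$, and their first derivatives, tend to zero as $t\downarrow0$. Thus $\bar{\boldsymbol u}$ is Lipschitz. We fix $\kappa$ so small that all components of $\bar{\boldsymbol u}'$ lie in $[-1/2,1/2]$.

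Now consider $\boldsymbol u_\lambda$. Its state satisfies $(\ell,A_i,\boldsymbol W)=\lambda(\bar\ell,\bar A_i,\bar{\boldsymbol W})$. For $t>0$, the quantities $b$ and $\boldsymbol z$ in (8) are therefore the functions just defined, and $w_i=a_i^2/b$.

If $w_i(t)\ne0$, then near $t$ we have $\boldsymbol y_i=\boldsymbol m^\nu$ and $Z_{ij}=Z^{m_j^\nu}$, for some $\nu$ with $2^\nu t\in(2/3,3/2)$. Hence all expressions in (9) vanish. Those in (10) are non-negative by (16) and the inequality $|Z^m-1|\le|m||Z-1|$. Those in (11) are non-negative by the choice of $\boldsymbol m^\nu$.

Since $B=0$ for $t\le0$, it follows that on all of $[-1,1]$ the left-hand sides of (12) and (7) are at least

$$\ell^MB^{M+2D}+r^{2D+2M}\qquad\text{and}\qquad t^4\ell^2/2+r^2,\tag{17}$$

respectively. The left-hand side of (6) equals $r^{k+1}+B^{k+1}$ for $|t|\le1/2$. For $|t|\ge1/2$ we have $|r|\ge1/5$, so it is at least $5^{-k-1}-10^{-k-1}$. Constraints (4) and (5) hold with margin at least $c\lambda$.

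Finally, let $10\cdot2^{-\nu}\le\lambda\le1$. If $t\le\lambda/10$, then $|r|\ge\lambda/20$. If $t\ge\lambda/10$, then $\psi(2^{\nu'}t)=1$ for some $0\le\nu'\le\nu$, so that

$$\ell\ge\lambda/5,\qquad B=\ell^2b\ge c\lambda^2R_{\nu+1}^{-4}.$$

Since $\lambda\ge1/R_{\nu+1}$, all the lower bounds above are at least $cR_{\nu+1}^{-C}$ in either case. □

We now prepare for pure state constraints. We use standard facts about semialgebraic sets [2], including the Tarski–Seidenberg theorem and the uniform bound on the number of monotonicity intervals in a semialgebraic family of functions of one variable. For $S\subset\mathbb R^N\times\mathbb R^m$, let $S_\zeta\subset\mathbb R^m$ denote the fibre over $\zeta\in\mathbb R^N$.

We also use the following consequence of the decomposition into L-regular cells with parameters [11, Section 1].

> A semialgebraic set $S$ with bounded fibres has a finite semialgebraic partition with the following property. For each part, after one orthogonal change of coordinates in $\mathbb R^m$, every nonempty fibre is either the graph of a function $f_1$ or the open band between two functions $f_1<f_2$. These functions are $C^1$ on a $C^1$ submanifold of $\mathbb R^{m-1}$, and their gradients along it are bounded by a constant independent of $\zeta$.

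**Lemma 4.5.** *Let $S\subset\mathbb R^N\times\mathbb R^m$ be semialgebraic with bounded fibres, and let $\epsilon>0$. Then $S$ has a finite semialgebraic partition such that, for each part $S'$, any two points $X,Y\in S'_\zeta$ are joined by a continuous path $\Gamma:[0,1]\to S_\zeta$ satisfying*

$$\|\Gamma'(s)-(Y-X)\|\le\epsilon\|Y-X\|$$

*for all but finitely many $s$. The path is a semialgebraic function of $(\zeta,X,Y,s)$.*

*Proof.* We use induction on $m$, the case $m=0$ being trivial. By the quoted result, we may assume that the fibres are all graphs or all bands. Partition the family of their bases into finitely many semialgebraic sets, on each of which the gradients of the boundary functions are within $\epsilon'\in(0,1)$ of fixed vectors. Apply the induction hypothesis, with $\epsilon'$, to each of these sets. Partition $S$ accordingly.

For $X,Y$ in one fibre of one part, let $\Gamma_0$ be the resulting path between their projections. Put $P=f_1\circ\Gamma_0$ and, for a band, $Q=(f_2-f_1)\circ\Gamma_0$. Let a hat denote affine interpolation at $s=0$ and $s=1$. By the chain rule, $P'$ and $Q'$ are each within $C\epsilon'\|Y-X\|$ of a constant. Hence

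$$|(P-\hat P)'|\le C\epsilon'\|Y-X\|,\qquad |(Q-\hat Q)'|\le C\epsilon'\|Y-X\|.\tag{18}$$

For a graph, take $\Gamma=(\Gamma_0,P)$.

For a band, let $a$ be the affine function with $a(0)=X_m-P(0)$ and $a(1)=Y_m-P(1)$. Then $\vartheta:=a/\hat Q$ takes values in $(0,1)$, so $\Gamma=(\Gamma_0,P+\vartheta Q)$ joins $X$ to $Y$ inside the band. Its last coordinate differs from the affine function $\hat P+a$ by

$$(P-\hat P)+\vartheta(Q-\hat Q).\tag{19}$$

We have

$$|\vartheta'|=\frac{|a(1)Q(0)-a(0)Q(1)|}{\hat Q^2}\le\frac{Q(0)Q(1)}{\hat Q^2}\le\frac1{4s(1-s)},$$

while (18) gives $|Q-\hat Q|\le C\epsilon'\|Y-X\|s(1-s)$. Thus the derivative of (19) has modulus at most $C\epsilon'\|Y-X\|$. In both cases, it remains to choose $\epsilon'$ small enough. □

The next lemma replaces a strictly feasible arc, whose margin may be extremely small, by an arc whose margin is controlled by the end data.

**Lemma 4.6.** *Let $h_j(t,\boldsymbol x)$ be finitely many polynomials, and let $K>0$. There are a constant $C$ and a nonzero polynomial $\Pi$ in*

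$$\boldsymbol e=(t',t'',\boldsymbol\xi',\boldsymbol\xi'',\boldsymbol v,\eta)\in\mathbb R^{3n+3}$$

*with the following property. Suppose that $\|\boldsymbol e\|\le K$, $\eta>0$ and $0\le t'<t''\le T$. Suppose that some Lipschitz arc $\boldsymbol x$ on $[t',t'']$, from $\boldsymbol\xi'$ to $\boldsymbol\xi''$, satisfies*

$$\|\boldsymbol x\|\le K,\qquad \|\dot{\boldsymbol x}-\boldsymbol v\|\le\eta\ \text{ a.e.},\qquad h_j(t,\boldsymbol x(t))>0\ \text{ for all }t,j.$$

*Then there is a Lipschitz arc with the same endpoints along which every $h_j$ is at least $|\Pi(\boldsymbol e)|$, and whose derivative has a representative $\tilde{\boldsymbol u}$ with $\sup\|\tilde{\boldsymbol u}-\boldsymbol v\|+\bigvee\tilde{\boldsymbol u}\le C\eta$.*

*Proof.* For $\zeta=(\boldsymbol v,\eta,\delta)$ with $\eta>0$, consider the compact set

$$S_\zeta=\{(t,\boldsymbol w):\ 0\le t\le T,\ \|t\boldsymbol v+\eta\boldsymbol w\|\le K,\ h_j(t,t\boldsymbol v+\eta\boldsymbol w)\ge\delta\text{ for all }j\}.$$

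Apply Lemma 4.5 with $\epsilon=1/4$, and let $S^1,\dots,S^L$ be the parts.

Take two points of one $S^l_\zeta$ whose difference $(\Delta t,\Delta\boldsymbol w)$ satisfies $\Delta t>0$ and $\|\Delta\boldsymbol w\|\le\frac32\Delta t$. Their distance is at most $2\Delta t$. Along the joining path, the derivative of $t$ is thus at least $\Delta t/2$, and the derivative of $\boldsymbol w$ has norm at most $2\Delta t$. Hence the path is the graph of a function of $t$ with slope at most $4$.

The components of the slope belong to a fixed semialgebraic family. They have a bounded number of monotonicity intervals, so their variation is at most $C$. By the theorems of Arzelà–Ascoli and Helly, such a graph in $S_\zeta$ also joins any two points of the closure of $S^l_\zeta$ with $\|\Delta\boldsymbol w\|\le\Delta t$.

Call a sequence of $L+1$ points a *$\delta$-chain for $\boldsymbol e$* if it has the following properties, with repetitions allowed:

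- It starts at $(t',(\boldsymbol\xi'-t'\boldsymbol v)/\eta)$ and ends at $(t'',(\boldsymbol\xi''-t''\boldsymbol v)/\eta)$.
- Each consecutive pair lies in the closure of one $S^l_\zeta$ and satisfies $\|\Delta\boldsymbol w\|\le\Delta t$.

Concatenating the graphs above and setting $\boldsymbol x=t\boldsymbol v+\eta\boldsymbol w$ turns a $\delta$-chain into an arc with $h_j\ge\delta$ and the required bounds on its derivative.

The arc in the hypothesis yields a $\delta$-chain for some $\delta\in(0,1]$. Indeed, for small $\delta$ it corresponds to the graph of a $1$-Lipschitz function in $S_\zeta$. Let $T_l$ be the closed set of times at which this graph lies in the closure of $S^l_\zeta$. Start at $t'$. At any current time less than $t''$, choose a set $T_l$ that accumulates at this time from the right, and move to $\max T_l$. No index is used twice, so we reach $t''$ in at most $L$ steps.

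On the set of $\boldsymbol e$ with $\|\boldsymbol e\|\le K$ for which there is a $\delta$-chain with $\delta\in(0,1]$, let $\sigma(\boldsymbol e)$ be the supremum of these $\delta$. This positive function is semialgebraic by the Tarski–Seidenberg theorem. Its graph has empty interior, so $\Psi(\boldsymbol e,\sigma(\boldsymbol e))=0$ for some nonzero polynomial $\Psi$. After dividing by a power of the last variable, we may assume that $\Psi(\cdot,0)\not\equiv0$.

The mean value theorem now gives $|\Psi(\boldsymbol e,0)|\le C_1\sigma(\boldsymbol e)$ for a constant $C_1>0$. There is a $\delta$-chain with $\delta\ge\sigma(\boldsymbol e)/2$, so we may take $\Pi=\Psi(\cdot,0)/(2C_1)$. □

## 5. Main Convergence Results

Our first theorem identifies the error in Problem Q with the Diophantine quantity (3), up to a polynomial change in $p$ and an algebraic remainder.

**Theorem 5.1.** *For Problem Q, there are constants $c,C,\theta>0$ such that the following hold.*

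(a) *For every $p\ge1$, we have $E_p\ge c\,\mu(Cp^k)$. The same lower bound holds for the excess cost of every feasible piecewise polynomial control of degree less than $k$ with at most $p$ pieces.*

(b) *If $\mu(R)\to0$, then $E_p\le C\big(\mu(p^\theta)+p^{-\theta}\big)$ for all large $p$.*

(c) *Assumption 1, the condition $E_p\to0$, and the condition $\mu(R)\to0$ are equivalent.*

*Proof.* Consider a control as in (a). Lemma 4.2 gives $\beta\ge cp^{-k}$. If $t_0\le c_0$, then (13) and Lemma 4.3 give

$$J(\boldsymbol u)-J(\boldsymbol u^*)\ge t_0\ge\tfrac12\mu(Cp^k).$$

If $t_0>c_0$, then the excess cost is at least $c_0\ge c_0\mu(Cp^k)$. This proves (a).

For (b), let $\nu\ge4$ and $\lambda=10\cdot2^{-\nu}$. The controls $\boldsymbol u_\lambda$ in Lemma 4.4 are uniformly bounded in norm and in variation, and $J(\boldsymbol u_\lambda)\le J(\boldsymbol u^*)+C\lambda$. By Lemmas 3.1 and 4.4, there is a constant $\theta\in(0,1]$ such that

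$$R_{\nu+1}\le p^\theta\quad\Longrightarrow\quad E_p\le C2^{-\nu}.$$

For large $p$, take the largest such $\nu$. Then $R_{\nu+2}>p^\theta$, so either $p^\theta<2^{\nu+2}$ or $\mu(p^\theta)>2^{-\nu-3}$. In both cases, $2^{-\nu}\le8(\mu(p^\theta)+p^{-\theta})$. This proves (b).

Finally, $\mu(R)\to0$ implies Assumption 1 by Lemma 4.4. Assumption 1 implies $E_p\to0$ by [12], or by Lemma 3.1. By (a), $E_p\to0$ implies $\mu(R)\to0$. □

For $\alpha\in(0,1)$, let **Problem Q$_\alpha$** be Problem Q with

$$d=2,\qquad k=1,\qquad F=m_1^2(\alpha m_1-m_2),\qquad G=m_1.$$

It has $18$ states, its optimal control is $(t,0,\dots,0)$, and $\alpha$ enters its constraints linearly. Recall that $\alpha$ is *badly approximable* if $\inf_{m\ge1}m\operatorname{dist}(m\alpha,\mathbb Z)>0$.

**Theorem 5.2.** *For each fixed $\gamma>0$, the family Q$_\alpha$ has the following properties.*

(a) *Each of Assumption 1 and the convergence $E_p\to0$ holds if and only if $\alpha$ is not badly approximable.*

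(b) *For almost every $\alpha$, Assumption 1 holds and $E_p=(\log p)^{-1+o(1)}$.*

(c) *Let $\omega:[1,\infty)\to[1,\infty)$ be non-decreasing and unbounded, with $\sup_R\omega(R^2)/\omega(R)<\infty$. Then there is an $\alpha$ for which Assumption 1 holds and*

$$c/\omega(p)\le E_p\le C/\omega(p)\quad\text{for all large }p.$$

*In particular, for every positive sequence $\epsilon_p\to0$, there is an $\alpha$ for which Assumption 1 holds and $E_p/\epsilon_p\to\infty$.*

*Proof.* For $R\ge1$, definition (3) becomes

$$\mu(R)=\min_{1\le m\le R}m\operatorname{dist}(m\alpha,\mathbb Z).$$

Thus (a) follows from Theorem 5.1(c).

Let $\alpha=[0;a_1,a_2,\dots]$ be irrational, with convergent denominators $q_l$. We use the best approximation property of convergents and the inequalities $1/(a_{l+1}+2)<q_l\operatorname{dist}(q_l\alpha,\mathbb Z)<1/a_{l+1}$ for $l\ge1$ [9]. They show that, up to absolute constant factors,

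$$\mu(R)\asymp1/\max\{a_{l+1}:q_l\le R\}.\tag{20}$$

For almost every $\alpha$, we have $\log q_l\asymp l$ and $\max_{j\le l}a_j=l^{1+o(1)}$ [9, 14]. Hence $\mu(R)=(\log R)^{-1+o(1)}$, and Theorem 5.1 gives (b).

For (c), define $\alpha$ recursively by $a_{l+1}=\lceil\omega(q_l)\rceil$. The hypothesis implies that $\omega$ grows at most like a power of the logarithm. Therefore $q_{l+1}\le q_l^2$ for large $l$, and (20) gives $\mu(R)\asymp1/\omega(R)$. Moreover, $\omega(Cp)\asymp\omega(p^\theta)\asymp\omega(p)$ and $p^{-\theta}=O(1/\omega(p))$. Theorem 5.1 now gives both bounds.

For the last assertion, choose integers $N_l\ge2$ such that $N_{l+1}\ge N_l^2$ and $\epsilon_p\le l^{-2}$ for $p\ge N_l$. The function $\omega(R)=1+\#\{l:N_l\le R\}$ satisfies $\omega(R^2)\le\omega(R)+1$ and $\omega(p)\epsilon_p\to0$. □

Slow convergence does not require an irrational coefficient. For integer data, computability is the only general restriction on how slow it can be.

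**Theorem 5.3.**

(a) *Let $N:\mathbb N\to\mathbb N$ be computable. There is an instance of Problem Q with integer coefficients and $k=\gamma=1$ that satisfies Assumption 1 and has $E_p>1/j$ for all large $j$ and all $p\le N(j)$.*

(b) *Suppose that Problem P has polynomial data, that their coefficients and $T,\gamma,\boldsymbol x^0$ are rational, that an optimal control exists, and that $E_p\to0$. Then there is a computable function $N$ such that $E_{N(j)}\le1/j$ for all $j\ge1$.*

*Proof.* (a) The function $N_1(s)=s\big(1+\max_{j\le s^2}N(j)\big)$ is increasing and computable. By the Davis–Putnam–Robinson–Matiyasevich theorem [5], every computably enumerable set of integer tuples is a projection of the set of integer zeros of an integer polynomial. Let $H(m_1,\dots,m_d)$ be such a polynomial for $\{(s,N_1(s)):s\ge1\}$, and put

$$F=m_1,\qquad G=m_1^2(1-H^2).$$

An integer vector satisfies $G\ge1$ exactly when $H=0$, and then $|F|/G=1/m_1$. Hence $\mu(R)\to0$, and $\mu(R)\ge1/s$ for $R<N_1(s)$.

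For large $j$, put $s=\lceil\sqrt j\rceil$. If $p\le N(j)$, then $Cp<N_1(s)$. Theorem 5.1 gives Assumption 1 and $E_p\ge c/s>1/j$.

(b) Fix an integer $K$ bounding the norm and variation of an optimal control $\boldsymbol u^*$, and an integer $C$ as in Lemma 3.1. Put $V_p=J(\boldsymbol u^*)+E_p$. Let $L_p$ be the infimum of $J$ over controls in $\mathcal U^p$ whose norm and variation are at most $K$ and whose margin is at least $-C/p$.

Lemma 3.1 gives $L_p\le J(\boldsymbol u^*)+C/p$. By Helly's theorem, near-minimizers for $L_p$ have pointwise convergent subsequences, and their limits are feasible. Lower semicontinuity of the variation then gives $\liminf L_p\ge J(\boldsymbol u^*)$. Therefore

$$E_p\le V_p-L_p+C/p\to0.$$

For each $p$, the cost and the constraints are semialgebraic in the knots and control values. Thus Tarski's algorithm decides whether $V_p-L_p+C/p\le1/j$. Let $N(j)$ be the first $p$ for which this holds. □

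We finally show that none of this slow convergence occurs with pure state constraints. Control bounds are included among the concave constraints in the next theorem.

**Theorem 5.4.** *Suppose that each $h_j$ in Problem P is either a polynomial in $(t,\boldsymbol x)$ alone, or concave in $(\boldsymbol x,\boldsymbol u)$ for each $t$. If an optimal control exists and Assumption 1 holds, then $E_p=O(p^{-\theta})$ for some $\theta>0$.*

*Proof.* Let $\boldsymbol x_\lambda$ be the state of $\boldsymbol u_\lambda$, and let $\epsilon>0$ be small. We will construct a control with cost at most $J(\boldsymbol u^*)+C\epsilon$ and margin at least $c\epsilon^N$, for a fixed $N$.

*Choice of $\lambda$.* Let $H$ be the product of the polynomial state constraints, and let $D\ge1$ bound its degree. For fixed $t$, the function $\lambda\mapsto H(t,\boldsymbol x_\lambda(t))$ is a polynomial of degree at most $D$. Its value at $\lambda=1$ is at least $c$, uniformly in $t$.

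Call $\lambda\in[0,1]$ *exceptional for $t$* if it is within $\epsilon^3$ of a complex root of this polynomial. The exceptional values have measure at most $2D\epsilon^3$. For any other $\lambda$ and any root $\lambda_0$, we have $|\lambda-\lambda_0|/|1-\lambda_0|\ge\epsilon^3/2$. Thus, for non-exceptional $\lambda\in(0,1]$,

$$H(t,\boldsymbol x_\lambda(t))\ge c\epsilon^{3D}.$$

Divide $[0,T]$ into $\lceil\epsilon^{-3D-1}\rceil$ closed cells of equal length $\rho$. Call a cell *bad* if $\lambda$ is exceptional for its left endpoint, and *good* otherwise. The factors of $H$ are positive, uniformly bounded and uniformly Lipschitz along the arcs $\boldsymbol x_\lambda$. Hence every polynomial state constraint satisfies

$$h_j(t,\boldsymbol x_\lambda(t))\ge c\epsilon^{3D}\quad\text{on good cells}.\tag{21}$$

Give each cell a weight equal to the sum of the variations of $\boldsymbol u^*$ and $\bar{\boldsymbol u}$ on that cell and its neighbours. Add $1$ to the weights of the first and last cells. The total weight is at most $C$. By averaging over $[\epsilon,2\epsilon]$, we can fix $\lambda$ in this interval for which the bad cells have total weight at most $C\epsilon^2$. In particular, the first and last cells are good.

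For each maximal interval $[t_-,t_+]$ made of bad cells, put

$$I=[t_--\rho/3,\ t_++\rho/3],\qquad \eta_I=\rho^2+\bigvee_I\boldsymbol u_\lambda.$$

These intervals are disjoint, and there are at most $T/\rho$ of them. Therefore

$$\sum_I\eta_I\le C\epsilon^2.\tag{22}$$

*Replacement on each $I$.* Take $K$ large and independent of $\epsilon$, and let $\Pi$ be given by Lemma 4.6. Consider the ball of radius $\rho^4$ centred at

$$\big(t_--\rho/6,\ t_++\rho/6,\ \boldsymbol x_\lambda(t_--\rho/6),\ \boldsymbol x_\lambda(t_++\rho/6),\ \boldsymbol u_\lambda(t_-),\ 2\eta_I\big).$$

Translation does not change the highest-degree part of $\Pi$. By equivalence of norms on polynomials of bounded degree, this ball contains a point $\boldsymbol e=(t',t'',\boldsymbol\xi',\boldsymbol\xi'',\boldsymbol v,\eta)$ with

$$|\Pi(\boldsymbol e)|\ge c\rho^{4\deg\Pi}.\tag{23}$$

Note that $\eta_I\le\eta\le3\eta_I$.

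Add to $\boldsymbol x_\lambda$ two tent functions, supported on $[t_--\rho/3,t_-]$ and $[t_+,t_++\rho/3]$ and peaking at $t'$ and $t''$, so that the new arc takes the values $\boldsymbol\xi'$ and $\boldsymbol\xi''$ at these times. Their heights are $O(\rho^4)$. Their derivatives have norm and variation $O(\rho^3)$.

The tents are supported in good cells, so (21) persists with a smaller constant. On $[t_-,t_+]$ the arc is unchanged, and the state constraints hold strictly there by Assumption 1. On $[t',t'']$ its derivative differs from $\boldsymbol v$ by at most $\bigvee_I\boldsymbol u_\lambda+C\rho^3\le\eta$. We may therefore replace the arc on $[t',t'']$ by the one given by Lemma 4.6.

*Cost and margin.* Make this replacement on every $I$. Let $\tilde{\boldsymbol u}$ be the resulting control, taken equal to $\boldsymbol u_\lambda$ outside the interiors of these intervals. On each $I$, both $\|\tilde{\boldsymbol u}-\boldsymbol u_\lambda\|$ and the variation of $\tilde{\boldsymbol u}$ are at most $C\eta_I$. By (22),

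$$\sup\|\tilde{\boldsymbol u}-\boldsymbol u_\lambda\|\le C\epsilon^2,\qquad \bigvee\tilde{\boldsymbol u}\le\bigvee\boldsymbol u_\lambda+C\epsilon^2\le\bigvee\boldsymbol u^*+C\epsilon.$$

Consequently $J(\tilde{\boldsymbol u})\le J(\boldsymbol u^*)+C\epsilon$.

Each concave constraint is at least $c\lambda$ along $\boldsymbol u_\lambda$, and hence at least $c\epsilon-C\epsilon^2$ along $\tilde{\boldsymbol u}$. Together with (21) and (23), this shows that $\tilde{\boldsymbol u}$ has margin at least $c\epsilon^N$, where $N\ge1$ is independent of $\epsilon$. Lemma 3.1 now gives $E_p\le C\epsilon$ for $p\ge C\epsilon^{-N}$. Thus we may take $\theta=1/N$. □

The exponent in Theorem 5.4 must depend on the problem. For example, take $T=2$, $\gamma=0$, $\boldsymbol x^0=(0,1)$, $\Phi=0$ and $\mathcal L=x_2$. For an integer $D\ge1$, impose

$$x_2\ge0,\qquad u_2\ge-1,\qquad x_2^D\pm(x_1-t^2)\ge0.$$

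The optimal trajectories are the feasible ones with $x_2=\max\{1-t,0\}$, and Assumption 1 holds with $\bar{\boldsymbol u}=(2t,0)$. The excess cost of a feasible control is at least $\int_1^2|x_1-t^2|^{1/D}dt$. An interval of length $\Delta$ on which $x_1$ is affine contributes at least $c\Delta^{1+2/D}$ to this integral. By convexity, $E_p\ge cp^{-2/D}$.

## 6. Conclusion

We have examined how far the convergence theorem of [12] can be made quantitative for the system $\dot{\boldsymbol x}=\boldsymbol u$. With polynomial state constraints and control bounds, its hypotheses already imply an algebraic rate. With polynomial mixed constraints they imply no general rate, even if the constraints are affine in the control and the optimal control is affine in time. Piecewise polynomial controls of a fixed higher degree meet the same obstruction in Problem Q with a larger $k$.

Our examples are highly degenerate and have many variables. We do not know the smallest dimension in which this behaviour occurs. We have proved the algebraic rate only for system (1), and we have not determined which other linear systems share it.

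## REFERENCES

[1] A. Adler, *Some recursively unsolvable problems in analysis*, Proceedings of the American Mathematical Society, **22** (1969), 523–526.

[2] J. Bochnak, M. Coste, and M.-F. Roy, "Real Algebraic Geometry," Springer, Berlin, 1998.

[3] O. Bournez and A. Pouly, *A universal ordinary differential equation*, Logical Methods in Computer Science, **16** (2020); arXiv:1702.08328.

[4] M. Caponigro, R. Ghezzi, B. Piccoli, and E. Trélat, *Regularization of chattering phenomena via bounded variation controls*, IEEE Transactions on Automatic Control, **63** (2018), 2046–2060.

[5] M. Davis, *Hilbert's tenth problem is unsolvable*, American Mathematical Monthly, **80** (1973), 233–269.

[6] J. Denef and L. Lipshitz, *Decision problems for differential equations*, Journal of Symbolic Logic, **54** (1989), 941–950.

[7] A. L. Dontchev and W. W. Hager, *The Euler approximation in state constrained optimal control*, Mathematics of Computation, **70** (2001), 173–203.

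[8] A. L. Dontchev, W. W. Hager, and K. Malanowski, *Error bounds for Euler approximation of a state and control constrained optimal control problem*, Numerical Functional Analysis and Optimization, **21** (2000), 653–682.

[9] A. Ya. Khinchin, "Continued Fractions," University of Chicago Press, Chicago, 1964.

[10] K. Kurdyka and P. Orro, *Distance géodésique sur un sous-analytique*, Revista Matemática de la Universidad Complutense de Madrid, **10** (1997), 173–182.

[11] K. Kurdyka and A. Parusiński, *Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture*, Advanced Studies in Pure Mathematics, **43** (2006), 137–177.

[12] R. Loxton, Q. Lin, V. Rehbock, and K. L. Teo, *Control parameterization for optimal control problems with continuous inequality constraints: New convergence results*, Numerical Algebra, Control and Optimization, **2** (2012), 571–599.

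[13] R. Loxton, K. L. Teo, V. Rehbock, and K. F. C. Yiu, *Optimal control problems with a continuous inequality constraint on the state and the control*, Automatica, **45** (2009), 2250–2257.

[14] W. Philipp, *A conjecture of Erdős on continued fractions*, Acta Arithmetica, **28** (1976), 379–386.

[15] K. L. Teo, C. J. Goh, and K. H. Wong, "A Unified Computational Approach to Optimal Control Problems," Longman Scientific and Technical, Essex, 1991.

[16] T. Vijayaraghavan, *Sur la croissance des fonctions définies par les équations différentielles*, Comptes Rendus de l'Académie des Sciences, Paris, **194** (1932), 827–829.
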